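# A Short Convergence Proof for the Thangkhenpau–Panday Families of Multipoint Iterative Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thangkhenpau and Panday constructed families of fourth and eighth order methods for a simple root of $\Gamma(s)=0$ and analysed them by long Taylor expansions. A short proof of both of their local convergence theorems is given, including the error equations, for every value of the parameter and every weight function satisfying their conditions. The function and the weight are assumed to be five times continuously differentiable. The proof applies one elementary interpolation formula twice, first to $\Gamma$ and then to a divided difference of $\Gamma$. The same third divided difference occurs in both results. Eliminating it gives the conditions on the weight and the eighth order error constant together. No series is computed beyond degree four, and every step can be checked by hand.**

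***Index Terms*—Multipoint method, Simple root, Divided difference, Weight function, Error equation.**

## I. Introduction

A simple root $\alpha$ of a nonlinear equation

$$\Gamma(s)=0, \tag{1}$$

where $\Gamma$ is a real function on an open interval $\mathbb D$, usually has to be found by iteration. Newton's method

$$s_{n+1}=s_n-\frac{\Gamma(s_n)}{\Gamma'(s_n)} \tag{2}$$

attains order two with two evaluations per step. Kung and Traub [1] attained order $2^{k-1}$ with $k$ evaluations and conjectured that no method without memory does better. Methods of this order are called optimal.

Thangkhenpau and Panday [2] gave optimal families with $k=3$ and $k=4$. The second uses the derivative approximation of Bi, Ren and Wu [3], corrected by a weight function. The main result of [2] gives conditions on the weight for order eight, together with the error equation. Its proof expands each intermediate quantity through the eighth power of the error. The coefficient of the seventh power alone fills about fifteen lines, and that of the eighth is reported without its derivation. Such expansions are standard in the subject and are commonly left to computer algebra [4].

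There are two other established approaches to methods of this kind. Kung and Traub [1] and Petković [5] obtain optimal orders from interpolation remainders, for methods that are themselves built by interpolating all the available data. Džunić, Petković and Petković [6] and Zhanlav, Ulziibayar and Chuluunbaatar [7] give general criteria for a three-point method to have order eight. These criteria are the closest earlier results. To use one here, the third step must first be converted to the required form. The main work then lies in the proof of the criterion, and the error constant needs a further calculation.

This paper proves both theorems of [2] directly, for $\Gamma$ and the weight of class $C^5$, using only the basic properties of divided differences. The use of interpolation remainders comes from [1], [5]. Expansion in ratios of function values is familiar from [6], [7], and the quadratic $q$ in (10) below is recalled from the work of Zhanlav and his coauthors. What is added is the pairing of the exact identities (10) and (17). With it, the error coefficients of degrees five, six and seven never have to be computed.

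Section II describes the methods and proves the theorems. Section III compares the error constants with the experiments in [2], and Section IV concludes.

## II. The Methods and Their Convergence Analysis

Write

$$\varepsilon_n=s_n-\alpha,\qquad c_m=\frac{\Gamma^{(m)}(\alpha)}{m!\,\Gamma'(\alpha)}.$$

The methods below are unaffected by translating the variable or multiplying $\Gamma$ by a nonzero constant. In the proofs we therefore take $\alpha=0$ and $\Gamma'(0)=1$. We also drop the index $n$, so that $s=\varepsilon_n$. The iteration stops if it reaches the root, so $s\ne0$. All $O$-terms refer to $s\to0$, with the functions and parameters fixed.

If one step is defined for all small $s\neq 0$ and has error $O(s^p)$ with $p>1$, then it at least halves every sufficiently small error. Local convergence follows, so it suffices to analyse one step. As in [2], the order may exceed $p$ when the leading constant vanishes.

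Divided differences are allowed to have repeated nodes. They are symmetric in the nodes and satisfy

$$F[\dots,x]-F[\dots,x']=(x-x')F[\dots,x,x'].$$

Moreover, for $F\in C^m$ we have $F[x_0,\dots,x_m]=F^{(m)}(\xi)/m!$ for some $\xi$ in the smallest interval containing the nodes [8]. We use two immediate consequences. The first is Newton's interpolation formula

$$F(x)=F(s)+F'(s)(x-s)+F[s,s,x](x-s)^2. \tag{3}$$

The second, for $\Gamma\in C^5$ normalised as above, is

$$\Gamma[x_0,\dots,x_m]=c_m+O\big(\max_i|x_i|\big),\qquad 1\le m\le4. \tag{4}$$

### A. The Fourth Order Family

For $\beta,\gamma\in\mathbb R$, put

$$u_n=\frac{\Gamma(s_n)}{\Gamma'(s_n)},\qquad y_n=s_n-u_n,\qquad \delta=\frac{\Gamma(y_n)}{\Gamma(s_n)},\qquad z_n=s_n-u_nH(\delta), \tag{5}$$

where

$$H(\delta)=\beta\,\frac{1-3\delta}{1-4\delta}+(1-\beta)\,\frac{2-\gamma\delta^3}{2(1-\delta)}. \tag{6}$$

The two-point family of [2] is $s_{n+1}=z_n$. We abbreviate

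$$\phi=\frac{\Gamma(z_n)}{\Gamma(s_n)},\qquad \kappa=\frac{\gamma}{3}-1,\qquad K=\kappa c_2^3-c_2c_3.$$

**Theorem 1** ([2, Theorem 1]): Let $\Gamma$ be of class $C^5$ near a simple root $\alpha$, and let $s_0$ be close enough to $\alpha$. Then the iteration $s_{n+1}=z_n$ converges with order at least three for all $\beta,\gamma\in\mathbb R$. For $\beta=\frac13$ the order is at least four, and

$$\varepsilon_{n+1}=K\varepsilon_n^4+O(\varepsilon_n^5). \tag{7}$$

*Proof:* Apply (3) to $F=\Gamma$. At $x=0$ it gives $y\,\Gamma'(s)=\Gamma[s,s,0]s^2$. Since $\Gamma(x)=x+c_2x^2+O(x^3)$, we obtain

$$y=c_2s^2+O(s^3),\qquad \delta=c_2s+O(s^2). \tag{8}$$

For every $\beta$ we have $H=1+\delta+O(\delta^2)$. Hence

$$z-s=-uH=-s+O(s^2),\qquad z-y=u(1-H)=-c_2s^2+O(s^3). \tag{9}$$

At $x=y$ and $x=z$, formula (3) gives

$$\Gamma(y)=\Gamma[s,s,y]\,u^2,\qquad \Gamma(z)=(1-H)\Gamma(s)+\Gamma[s,s,z]\,u^2H^2.$$

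Let $B=\Gamma[s,s,y,z]$, so that $\Gamma[s,s,z]=\Gamma[s,s,y]+(z-y)B$. Substituting this and dividing by $\Gamma(s)$ yields the exact identity

$$\phi=q+r,\qquad\text{where}\quad q=1-H+\delta H^2,\quad r=\frac{B\,(z-y)(z-s)^2}{\Gamma(s)}. \tag{10}$$

By (4) and (9),

$$r=-c_2c_3s^3+O(s^4),\qquad z=\frac{\phi\,\Gamma(s)}{\Gamma[z,0]}=s\phi\,\big(1+O(s)\big). \tag{11}$$

As $q=O(\delta^2)$, it follows that $z=O(s^3)$ for every $\beta$.

For $\beta=\frac13$, the two geometric series in (6) give

$$\begin{aligned}
H&=1+\delta+2\delta^2+(5-\kappa)\delta^3+(21-\kappa)\delta^4+O(\delta^5),\\
H^2&=1+2\delta+5\delta^2+(14-2\kappa)\delta^3+O(\delta^4).
\end{aligned}$$

Therefore

$$q=\kappa\delta^3-(7+\kappa)\delta^4+O(\delta^5). \tag{12}$$

From (8) and (10)–(12),

$$\phi=Ks^3+O(s^4),\qquad z=Ks^4+O(s^5), \tag{13}$$

which proves (7). ■

### B. The Eighth Order Family

From now on $\beta=\frac13$. The three-point family of [2] follows (5) with the step

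$$s_{n+1}=z_n-\frac{\Gamma(z_n)}{D_n}\,\eta(\delta,\phi),\qquad D_n=\Gamma[z_n,y_n]+(z_n-y_n)\Gamma[z_n,s_n,s_n], \tag{14}$$

where $\eta$ is a weight function. Subscripts on $\eta$ denote partial derivatives.

**Theorem 2** ([2, Theorem 2]): Let $\Gamma$ be of class $C^5$ near a simple root $\alpha$, and let $\gamma\in\mathbb R$. Let $\eta$ be of class $C^5$ near $(0,0)$, and suppose that at this point

$$\eta=1,\qquad \eta_\delta=\eta_{\delta\delta}=0,\qquad \eta_\phi=2,\qquad \eta_{\delta\delta\delta}=12-4\gamma. \tag{15}$$

Put $a=\eta_{\delta\phi}(0,0)$ and $b=\eta_{\delta\delta\delta\delta}(0,0)$. If $s_0$ is close enough to $\alpha$, then (14) converges with order at least eight, and

$$\begin{aligned}
\varepsilon_{n+1}=-\frac{c_2^2}{72}\big((\gamma-3)c_2^2-3c_3\big)\Big(&-24c_4-24(a-2)c_2c_3\\
&+\big(-24(11+\gamma)+8(\gamma-3)a+b\big)c_2^3\Big)\varepsilon_n^8+O(\varepsilon_n^9).
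\end{aligned} \tag{16}$$

*Proof:* Since $\Gamma(z)=z\,\Gamma[z,0]$, a step from $z$ with slope $\Gamma[z,0]$ would land exactly on the root. We compare $D$ with this slope.

Apply (3) to $F(x)=\Gamma[z,x]$ at $x=y$ and at $x=0$, and subtract:

$$\Gamma[z,y]-\Gamma[z,0]=y\,\Gamma[z,s,s]+B(y-s)^2-\Gamma[z,s,s,0]\,s^2.$$

Here $\Gamma[z,s,s,0]=B-y\,\Gamma[s,s,y,z,0]$. Adding $(z-y)\Gamma[z,s,s]$ to both sides gives the second exact identity,

$$D-\Gamma[z,0]=z\,\Gamma[z,s,s]-By(2s-y)+ys^2\,\Gamma[s,s,y,z,0]. \tag{17}$$

By (4), (8) and (13), the first term on the right and the product $\delta\phi$ both equal $c_2Ks^4+O(s^5)$. The last term equals $c_2c_4s^4+O(s^5)$.

In the middle term we eliminate $B$ by means of (10). Since $y=O(s^2)$ and $z=O(s^4)$, we have $(z-y)(z-s)^2=-ys^2+O(s^6)$. Thus $-Bys^2/\Gamma(s)=r+O(s^5)$. By (8), we also have $\Gamma(s)/s=1+\delta+O(s^2)$ and $y/s=\delta+O(s^2)$. As $r=O(s^3)$, it follows that

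$$-By(2s-y)=\frac{-Bys^2}{\Gamma(s)}\cdot\frac{\Gamma(s)}{s}\cdot\Big(2-\frac ys\Big)=(2+\delta)\,r+O(s^5). \tag{18}$$

Insert $r=\phi-q$, with $q$ given by (12). Then (17) becomes

$$D-\Gamma[z,0]=2\phi-2\kappa\delta^3+2\delta\phi+(14+\kappa)\delta^4+c_2c_4s^4+O(s^5). \tag{19}$$

Next, $\delta^i\phi^j=O(s^{i+3j})$ and $(12-4\gamma)/6=-2\kappa$. Taylor's formula and (15) therefore give

$$\eta(\delta,\phi)-1=2\phi-2\kappa\delta^3+a\,\delta\phi+\frac b{24}\,\delta^4+O(s^5). \tag{20}$$

Both (19) and (20) are $O(s^3)$, and $\Gamma[z,0]=1+O(s^4)$. Hence $D=1+O(s^3)$, so the step (14) is defined, and

$$\varepsilon_{n+1}=\frac zD\big(D-\eta\,\Gamma[z,0]\big)=\frac zD\Big(\big(D-\Gamma[z,0]\big)-(\eta-1)+O(s^7)\Big).$$

The terms $2\phi-2\kappa\delta^3$ cancel between (19) and (20). Each remaining term is $O(s^4)$, so the leading terms in (8) and (13) give

$$\varepsilon_{n+1}=c_2K\Big(c_4+(2-a)K+\Big(14+\kappa-\frac b{24}\Big)c_2^3\Big)s^8+O(s^9). \tag{21}$$

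Finally, $c_2K=\frac13c_2^2\big((\gamma-3)c_2^2-3c_3\big)$, and the large bracket in (21) equals

$$c_4+(a-2)c_2c_3+\Big(11+\gamma-\frac{(\gamma-3)a}{3}-\frac b{24}\Big)c_2^3.$$

Thus (21) is (16). ■

*Remark 1:* The proof never divides by $c_2$, $K$, $\Gamma(y)$ or $z-y$. It therefore covers the cases in which any of these vanishes, with $\Gamma[z,y]$ read as $\Gamma'(y)$ when $z=y$.

*Remark 2:* The number of derivatives is not specified in [2], where $\Gamma$ and $\Gamma'$ are expanded through degree eight. Above, fifth derivatives are used only for the last term of (17) and for the remainder in (20). If $\Gamma$ and $\eta$ are merely $C^4$, those two remainders are $o(s^4)$. The order is then still at least eight, and (16) holds with remainder $o(\varepsilon_n^8)$.

*Particular Case:* The method tested in [2] has $\gamma=3$ and

$$\eta(\delta,\phi)=1+\lambda\delta^4+2\phi(1+\delta). \tag{22}$$

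Here $\kappa=0$, $K=-c_2c_3$, $a=2$ and $b=24\lambda$. So (21) reads

$$\varepsilon_{n+1}=c_2^2c_3\big((\lambda-14)c_2^3-c_4\big)\varepsilon_n^8+O(\varepsilon_n^9), \tag{23}$$

which is equation (39) of [2]. Formula (19) explains the value $\lambda=14$ used in their experiments. For that value, $\eta-1$ reproduces every displayed term of (19) except $c_2c_4s^4$.

## III. Numerical Results

This section is a consistency check and plays no part in the proofs. For $\gamma=3$ and $\lambda=14$, the error constants in (7) and (23) have absolute values $|c_2c_3|$ and $|c_2^2c_3c_4|$. Table I evaluates them at the positive roots of three test functions from [2]. The values in parentheses are the estimates obtained in [2, Tables II, III and V] by running the iterations. They agree to the precision reported there.

**TABLE I. Predicted and observed error constants.**

| $\Gamma(s)$ | $c_2$ | $c_3$ | $c_4$ | Fourth order | Eighth order |
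|---|---|---|---|---|---|
| $\sin^2s-s^2+1$ | $0.78357$ | $0.087684$ | $-0.12692$ | $0.0687$ $(0.07)$ | $6.83\times10^{-3}$ $(6.83\times10^{-3})$ |
| $\cos s-s$ | $0.22081$ | $-0.067082$ | $-0.018400$ | $0.0148$ $(0.01)$ | $6.02\times10^{-5}$ $(6.02\times10^{-5})$ |
| $s-0.9\sin s-0.6$ | $0.48042$ | $0.011744$ | $-0.040035$ | $0.00564$ $(0.00564)$ | $1.09\times10^{-4}$ $(1.09\times10^{-4})$ |

For $\Gamma(s)=\sin^2s+s$ and $\alpha=0$ we have $c_3=0$, so both constants vanish. This is consistent with the computational orders five and nine reported in [2] for that function.

## IV. Concluding Remarks

Both convergence theorems of Thangkhenpau and Panday follow from formula (3). Applied to $\Gamma$, it ties the divided difference $\Gamma[s,s,y,z]$ to the computed ratios $\delta$ and $\phi$. Applied to $\Gamma[z,\cdot\,]$, it shows that the same divided difference accounts for the error in the slope $D$, up to $O(s^4)$. The conditions (15) say that the weight matches this error through degree three. The mismatch in degree four, multiplied by the error of the second step, is the eighth order error term.

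## References

[1] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, no. 4, pp. 643–651, 1974.

[2] G. Thangkhenpau and S. Panday, "Efficient families of multipoint iterative methods for solving nonlinear equations," 2023.

[3] W. Bi, H. Ren and Q. Wu, "Three-step iterative methods with eighth-order convergence for solving nonlinear equations," *Journal of Computational and Applied Mathematics*, vol. 225, no. 1, pp. 105–112, 2009.

[4] M. S. Petković and L. D. Petković, "On root-ratio multipoint methods for finding multiple zeros of univariate functions," arXiv:1809.09518, Section 4.2, 2018.

[5] M. S. Petković, "On a general class of multipoint root-finding methods of high computational efficiency," *SIAM Journal on Numerical Analysis*, vol. 47, no. 6, pp. 4402–4414, 2010. See also the author's remarks, ibid., vol. 49, no. 3, pp. 1317–1319, 2011.

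[6] J. Džunić, M. S. Petković and L. D. Petković, "A family of optimal three-point methods for solving nonlinear equations using two parametric functions," *Applied Mathematics and Computation*, vol. 217, no. 19, pp. 7612–7619, 2011.

[7] T. Zhanlav, V. Ulziibayar and O. Chuluunbaatar, "Necessary and sufficient conditions for the convergence of two- and three-point Newton-type iterations," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 57, no. 7, pp. 1093–1102, 2017.

[8] C. de Boor, "Divided differences," *Surveys in Approximation Theory*, vol. 1, pp. 46–69, 2005.
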